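# Sharp rates for the linear wavelet estimator with deleted observations in a two-class mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $g=\theta+(1-\theta)f$, the linear wavelet estimator of Kou and Chen is slower than thresholding under $L^p$ loss on $B^s_{\tilde p,q}$ when $\tilde p<p$. We determine how far it can be improved by deleting at most $r$ observations, chosen after seeing the data. We assume that $\theta\le c_0<1$ is known, that $1\le\tilde p\le p<\infty$ and $s>d/\tilde p$, that the Besov ball is periodic and of sufficiently large radius, and that the wavelets are smooth and compactly supported. The lower and upper bounds match, including logarithms, uniformly in $r$ and $\theta$. For every fixed $\theta>0$, deleting a vanishing fraction of the sample gives the linear estimator the thresholding rate. For $\theta=0$ there are Besov balls on which neither deletion nor any other reweighting can do this.

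**Keywords:** mixture model; linear wavelet estimator; lower bound; trimming; random subset sums

**Mathematics Subject Classification:** 62G07, 62G20

## 1. Introduction and main results

We observe an i.i.d. sample $X_1,\dots,X_n$ on $[0,1)^d$ with density
$$g(x)=\theta+(1-\theta)f(x).\tag{1.1}$$
The proportion $\theta\in[0,c_0]$ is known, $c_0<1$ is fixed, and the density $f$ is to be estimated. Throughout,
$$1\le\tilde p\le p<\infty,\qquad 1\le q<\infty,\qquad s>d/\tilde p,\qquad s'=s-d/\tilde p+d/p.$$

For $f\in B^s_{\tilde p,q}$, Kou and Chen [1] proved that a linear wavelet estimator $\hat f_n$ and a hard thresholding estimator $\tilde f_n$ satisfy
$$\mathrm E\|\hat f_n-f\|_p^p\lesssim n^{-\frac{s'p}{2s'+d}},\qquad \mathrm E\|\tilde f_n-f\|_p^p\lesssim(\ln n)^{\frac{3p}2}n^{-\gamma p},\tag{1.2}$$
where
$$\gamma=\min\Big\{\frac s{2s+d},\ \frac{s'}{2(s-d/\tilde p)+d}\Big\}.$$
In the classical case $\theta=0$, $d=1$, Donoho et al. [2] showed that these exponents are optimal among linear estimators and among all estimators, respectively. They differ when $\tilde p<p$.

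The earlier estimators for (1.1), due to Robin et al. [3] and Chagny et al. [4], attach data-dependent weights to the observations in a linear smoother. Lower bounds for linear estimators do not apply to such procedures. We ask how much of the gap in (1.2) can be closed by reweighting, and in particular by simply deleting observations.

Related work goes in several directions. Doosti and Hall [5] tilted a positive kernel estimator towards a more accurate one. Vandermeulen and Scott [6] proved consistency of a projected, weighted kernel estimator under uniform contamination. Turner et al. [7] studied how small a subsample can retain the minimax rate on Hölder classes, where linear estimators are already optimal. Del Barrio and Matrán [8] and Dwivedi et al. [9] showed that trimming or thinning can bring an empirical measure much closer to its law, in Wasserstein distance and in discrepancy. Hayakawa et al. [10] and Hayakawa [11] studied how well the convex hull of a sample approximates its mean. To our knowledge, the exact trade-off between the number of deletions, the mixing proportion and the risk has not been determined.

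Let $\phi$ be an orthonormal scaling function of class $C^m$, where $m>s$ is an integer. Assume that $\int\phi=1$ and that $\phi$ is supported in $[0,A]$ for an integer $A$. Daubechies functions of high order qualify. Let $\Phi$ and $\Psi_u$, $1\le u<2^d$, be the tensor product scaling function and compactly supported wavelets. Then $\sum_{l\in\mathbb Z^d}\Phi(x-l)=1$.

We use the periodized functions $\Phi_{j,k}$ and $\Psi_{j,k,u}$, with $k\in\Lambda_j=\{0,\dots,2^j-1\}^d$. The projection onto $\mathcal V_j=\operatorname{span}\{\Phi_{j,k}\}$ is denoted by $P_j$, and its kernel is $K_j(x,y)=\sum_k\Phi_{j,k}(x)\Phi_{j,k}(y)$. With $\beta_j=(\langle f,\Psi_{j,k,u}\rangle)_{k,u}$, put
$$|f|_B=\big\|\big(2^{j(s+d/2-d/\tilde p)}\|\beta_j\|_{\tilde p}\big)_{j\ge0}\big\|_{\ell_q},\qquad \mathcal F=\{f\text{ a density}:|f|_B\le H\}.$$
Fix a periodic $C^\infty$ density $f_0$ that equals $0$ for $x_1\in[0,\frac12]$ and $2$ for $x_1\in[\frac58,\frac78]$. We assume $H\ge|f_0|_B+1$. This is used only for lower bounds.

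The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\sim$, may depend on $d,s,\tilde p,q,p,H,c_0,\phi,f_0$. They do not depend on $n,r,\theta,j$ or $f$, unless $\theta$ is said to be fixed. We always take $n$ larger than a constant of the same kind. The following facts are standard (see [12]).

**Lemma 1.1.** *For $f\in\mathcal F$, one has $\|f\|_\infty\lesssim1$ and $\|P_jf-f\|_p\lesssim2^{-js'}$. For each fixed $t\in[1,\infty)$,*
$$\Big\|\sum_ka_k\Phi_{j,k}\Big\|_t\sim2^{jd(1/2-1/t)}\|a\|_t.$$

For a nonempty $S\subset\{1,\dots,n\}$, the linear estimator of [1] computed from $(X_i)_{i\in S}$ is
$$\hat f_{j,S}=\sum_{k\in\Lambda_j}\Big(\frac1{|S|}\sum_{i\in S}\frac{\Phi_{j,k}(X_i)-\theta2^{-jd/2}}{1-\theta}\Big)\Phi_{j,k}.\tag{1.3}$$
It is the case $w_i=I_{\{i\in S\}}/|S|$ of
$$\hat f_{j,w}=\frac{\hat g_{j,w}-\theta}{1-\theta},\qquad \hat g_{j,w}=\sum_{i=1}^nw_iK_j(\cdot,X_i),$$
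and in this case we also write $\hat g_{j,S}$. For integers $0\le r<n$, let
$$\mathcal W_r=\{w\in\mathbb R^n:\max_iw_i\le1/(n-r)\},$$
and let $\mathcal W_n=\mathbb R^n$. Deleting at most $r$ observations produces weights in $\mathcal W_r$.

Define
$$r_0=n^{\frac{s'+d}{2s'+d}},\qquad \tau=\Big(\frac r{r_0}\Big)^{\frac{2s'+d}{s'+d}},$$
and
$$\rho_n(r,\theta)=\begin{cases}n^{-\frac{s'}{2s'+d}},&r<r_0,\\[1mm] r^{-\frac{s'}{s'+d}}\Big(\dfrac{\ln(e+\theta\tau)}{1+\theta\tau}\Big)^{s'/d},&r\ge r_0.\end{cases}\tag{1.4}$$

**Theorem 1.1.** *For all $0\le r\le n$ and $\theta\in[0,c_0]$, there is $f\in\mathcal F$ such that, with probability at least $1/2$,*
$$\|\hat f_{j,w}-f\|_p\ge c\,\rho_n(r,\theta)\qquad\text{for all }j\ge0\text{ and }w\in\mathcal W_r.$$

**Remark 1.1.** The bound holds even if the level and the weights are chosen with knowledge of $f$. In particular, deleting $O(r_0)$ observations cannot improve the first rate in (1.2).

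For the converse, let $\mathcal I_r=\{(j,S):1\le2^{jd}\le n,\ |S|\ge n-r\}$. Given any pilot estimator $\bar f_n$, define
$$\check f_n=\hat f_{\check j,\check S},\qquad(\check j,\check S)\in\operatorname*{arg\,min}_{(j,S)\in\mathcal I_r}\|\hat f_{j,S}-\bar f_n\|_p.\tag{1.5}$$
Ties are broken in a fixed order. Fitting to a pilot is the device used in [5,6].

Let $R_n(\theta)$ be the infimum of $\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_p^p$ over all estimators. Let $R_{n,r}(\theta)$ be the same infimum over estimators (1.3) with data-dependent $j$ and $S$, where $|S|\ge n-r$.

**Theorem 1.2.** *For all $0\le r<n$, $\theta\in[0,c_0]$ and $f\in\mathcal F$,*
$$\mathrm E\min_{(j,S)\in\mathcal I_r}\|\hat f_{j,S}-f\|_p^p\lesssim\rho_n(r,\theta)^p\tag{1.6}$$
*and*
$$\mathrm E\|\check f_n-f\|_p^p\lesssim\mathrm E\|\bar f_n-f\|_p^p+\rho_n(r,\theta)^p.\tag{1.7}$$
*Moreover,*
$$R_{n,r}(\theta)\sim R_n(\theta)+\rho_n(r,\theta)^p.\tag{1.8}$$

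**Remark 1.2.** Let $\tilde p<p$ and fix $\theta>0$. For $r\ge r_0$, formula (1.4) gives $\rho_n\sim(nr^{-2}\ln(e+\tau))^{s'/d}$. Since $\gamma>s'/(2s'+d)$, we have $\rho_n\lesssim n^{-\gamma}$ exactly when
$$r\gtrsim n^{\frac12(1+d\gamma/s')}\sqrt{\ln n}.\tag{1.9}$$
The right side is $o(n)$, because $d\gamma/s'\le d/(2(s-d/\tilde p)+d)<1$. For such $r$ and the pilot $\tilde f_n$, the estimator (1.5) satisfies the second bound in (1.2). The choice $r=\lfloor n/\ln n\rfloor$ works without knowledge of $s$, $\tilde p$ or $q$.

**Remark 1.3.** For $\theta=0$, we have $\rho_n=\max(r,r_0)^{-s'/(s'+d)}$. Hence no weights give an exponent above $s'/(s'+d)$. This is smaller than $\gamma$ exactly when
$$s<d/\tilde p+d/p\qquad\text{and}\qquad s'<sd/(s+d).$$
On these balls, uniform contamination improves the best rate of (1.3) by a power of $n$. The contaminating observations supply points to choose from where $f$ is small.

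**Remark 1.4.** Since $\rho_n(n,\theta)\sim\rho_n(\lfloor n/2\rfloor,\theta)$, arbitrary real weights give no better rate than deleting up to half of the sample.

## 2. Numerical examples

The values below are computed from the theorems. They are not simulation results.

**Example 1.** Take $(d,\tilde p,p,s)=(1,1,2,2)$. The two exponents in (1.2) are $3/8$ and $2/5$. To reach $\rho_n\lesssim n^{-2/5}$, the necessary and sufficient order of $r$ is $n^{19/30}\sqrt{\ln n}$ for fixed $\theta>0$, and $n^{2/3}$ for $\theta=0$.

**Example 2.** Take $(d,\tilde p,p,s)=(2,1,2,3)$. Here too $o(n)$ deletions close the gap for every $\theta$, and fewer are needed when $\theta>0$ is fixed.

**Example 3.** Take $(d,\tilde p,p,s)=(1,1,4,9/8)$. For $\theta=0$, deletion raises the exponent from $3/14$ to $3/11$, and no reweighting reaches $\gamma=3/10$. For $r\sim n$, one has $\rho_n\lesssim n^{-3/10}$ exactly when $\theta\gtrsim n^{-1/5}\ln n$.

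**Table 1.** Exponents, and the order of $r$ needed for $\rho_n\lesssim n^{-\gamma}$.

| Example | $s'/(2s'+d)$ | $\gamma$ | $r_0$ | $r$ for fixed $\theta>0$ | $r$ for $\theta=0$ |
|---|---|---|---|---|---|
| 1 | $3/8$ | $2/5$ | $n^{5/8}$ | $n^{19/30}\sqrt{\ln n}$ | $n^{2/3}$ |
| 2 | $1/3$ | $3/8$ | $n^{2/3}$ | $n^{11/16}\sqrt{\ln n}$ | $n^{3/4}$ |
| 3 | $3/14$ | $3/10$ | $n^{11/14}$ | $n^{9/10}\sqrt{\ln n}$ | impossible |

## 3. Relevant results and proofs

Since $\hat f_{j,w}-f=(\hat g_{j,w}-g)/(1-\theta)$, we may work with $g$. Write
$$\eta=\frac rn,\qquad N=n2^{-jd},\qquad\omega=\frac{\ln(e+\theta\tau)}{1+\theta\tau},\qquad\rho=\rho_n(r,\theta).$$
For $r_0\le r\le n$, the definitions give
$$1\le\tau\le n,\qquad\frac1{2\tau}\le\frac1{1+\theta\tau}\le\omega\le1,\qquad\rho=\frac\eta\tau\,\omega^{s'/d}.\tag{3.1}$$
They also give $\tau/(n\eta^2)=r^{-d/(s'+d)}$. Consequently, in this range of $r$,
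$$\eta^2N\sim\omega\tau\quad\text{implies}\quad2^{-js'}\sim\rho\ \text{ and }\ 2^{jd}\gtrsim n^{\frac d{2s'+d}}.\tag{3.2}$$

We begin with the lower bound. Because $\Phi$ changes sign, deletion can move a single coefficient in either direction. We therefore test against a positive function in $\mathcal V_j$. Its construction follows an idea of Walter and Shen [13].

**Lemma 3.1.** *For a small constant $\alpha>0$, the function $U(x)=\sum_{l\in\mathbb Z^d}e^{-\alpha|l|}\Phi(x-l)$ satisfies*
$$\tfrac12e^{-\alpha|x|}\le U(x)\le\tfrac32e^{-\alpha|x|},\qquad x\in\mathbb R^d.$$

*Proof.* Only terms with $|x-l|\le A\sqrt d$ occur, and $\sum_l\Phi(x-l)=1$. Hence
$$|e^{\alpha|x|}U(x)-1|\le(e^{\alpha A\sqrt d}-1)\sum_l|\Phi(x-l)|,$$
which is at most $1/2$ for small $\alpha$. ∎

**Lemma 3.2.** *There are constants $L_0,C_1\ge1$ with the following property. Let $g\lesssim1$ be a density equal to a constant $\varepsilon\ge1/(2n)$ on $\{x_1\in[0,\frac12]\}$. Suppose that $2^j\ge(\ln n)^2$ and $L:=\eta^2N\varepsilon\ge L_0$. Then there is a random variable $\Gamma\ge0$ with*
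$$\mathrm E\Gamma\gtrsim2^{jd}e^{-C_1L},\qquad\operatorname{Var}\Gamma\lesssim2^{jd},\tag{3.3}$$
*such that, for all $j'\ge j$ and $w\in\mathcal W_r$,*
$$\|\hat g_{j',w}-g\|_p^p\gtrsim(\eta\varepsilon)^p\,2^{-jd}\,\Gamma.\tag{3.4}$$

*Proof.* Suppose that functions $u_k\in\mathcal V_j$ satisfy $\int|u_k|\lesssim2^{-jd}$ and $\sum_k|u_k|\lesssim1$. As $\mathcal V_j\subset\mathcal V_{j'}$, we have $\langle\hat g_{j',w},u_k\rangle=\sum_iw_iu_k(X_i)$. Hölder's inequality gives
$$|\langle F,u_k\rangle|^p\le\Big(\int|u_k|\Big)^{p-1}\int|F|^p|u_k|.$$
Summing over $k$ with $F=g-\hat g_{j',w}$, we obtain
$$\|\hat g_{j',w}-g\|_p^p\gtrsim2^{-jd}\sum_k\Big|2^{jd}\Big(\int u_kg-\sum_iw_iu_k(X_i)\Big)\Big|^p.\tag{3.5}$$
Let $\mathcal K=\{k\in\Lambda_j:2^{-j}k_1\in[\frac18,\frac38]\}$, so that $|\mathcal K|\sim2^{jd}$.

*Case 1: $\eta\le1/10$.* For $k\in\mathcal K$, let $u_k$ be the periodization of $U(2^jx-k)$. These functions are positive and meet the conditions above. Put $Z_k=\sum_iu_k(X_i)$ and $\mu_k=\mathrm EZ_k$. By Lemma 3.1,
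$$\mu_k=N\Big(\varepsilon\int U+O(e^{-\alpha2^j/16})\Big)=(1+o(1))\,N\varepsilon\int U.$$
Define
$$\zeta_k=\min\Big\{1,\frac{((1-2\eta)\mu_k-Z_k)_+}{\eta\mu_k}\Big\},\qquad\Gamma=\sum_{k\in\mathcal K}\zeta_k.$$
If $\zeta_k>0$ and $w\in\mathcal W_r$, positivity of $u_k$ gives
$$\int u_kg-\sum_iw_iu_k(X_i)\ge\frac1n\Big(\mu_k-\frac{Z_k}{1-\eta}\Big)\ge\frac{\eta\mu_k}n\gtrsim\eta\varepsilon2^{-jd}.$$
Thus (3.5) implies (3.4).

To bound the mean, fix $R$ such that $[-R,R]^d$ carries $95\%$ of $\int U$. For large $n$, the box $J_k=2^{-j}(k+[-R,R]^d)$ lies in the slab where $g=\varepsilon$ and carries at least $90\%$ of $\int u_kg$. Its probability is $\pi=(2R)^d\varepsilon2^{-jd}\le1/100$. Consider the density
$$g^*=g\,\frac{1-5\eta I_{J_k}}{1-5\eta\pi}.$$
For a sample from $g^*$, the mean of $Z_k$ is at most
$$\mu_k\frac{1-4.5\eta}{1-0.05\eta}\le(1-4\eta)\mu_k,$$
and its variance is at most $\|u_k\|_\infty\mu_k\lesssim\mu_k$. By Chebyshev's inequality, the event $\{Z_k\le(1-3\eta)\mu_k\}$ has probability at least $1-C/L$ under $g^*$. This is at least $1/2$ if $L_0$ is large. Moreover,
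$$\int\frac{(g^*)^2}g=1+\frac{25\eta^2\pi(1-\pi)}{(1-5\eta\pi)^2}\le1+\frac{C_1L}n.$$
The Cauchy–Schwarz inequality shows that the same event has probability at least $\frac14e^{-C_1L}$ under $g$. Since $\zeta_k=1$ on it, the bound for $\mathrm E\Gamma$ follows.

For the variance, put $u=\sum_{k\in\mathcal K}u_k\lesssim1$. Replacing $X_i$ by an independent copy $X_i'$ changes $\Gamma$ by at most $C(u(X_i)+u(X_i'))/(\eta N\varepsilon)$. The Efron–Stein inequality gives
$$\operatorname{Var}\Gamma\lesssim\frac{n\,\mathrm Eu(X_1)^2}{(\eta N\varepsilon)^2}\lesssim\frac{\sum_k\mu_k}{(\eta N\varepsilon)^2}\lesssim\frac{2^{jd}}L.$$

*Case 2: $\eta>1/10$.* Choose at least $c2^{jd}$ indices $k\in\mathcal K$ for which the boxes $2^{-j}(k+[0,A)^d)$ are disjoint modulo $1$. Each box has probability $\pi=A^d\varepsilon2^{-jd}$. Let $u_k=2^{-jd/2}\Phi_{j,k}$, and let $\Gamma$ count the boxes that contain no observation.

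For an empty box and any $w\in\mathbb R^n$,
$$\int u_kg-\sum_iw_iu_k(X_i)=\varepsilon2^{-jd}.$$
Hence (3.5) implies (3.4). A box is empty with probability $(1-\pi)^n\ge e^{-2n\pi}\ge e^{-200A^dL}$. Two such events are negatively correlated, because $(1-2\pi)^n\le(1-\pi)^{2n}$. This proves (3.3). ∎

**Proof of Theorem 1.1.** The sets $\mathcal W_r$ increase with $r$, and $\rho_n(\lceil r_0\rceil,\theta)\sim n^{-s'/(2s'+d)}$. We may therefore assume $r\ge r_0$. Put
$$\varepsilon=\theta+\frac{1-\theta}{2\tau}\sim\frac{1+\theta\tau}\tau,\qquad\lambda=\frac d{4(2s'+d)},\qquad L_*=L_0+\frac{\lambda}{2^dC_1}\ln(e+\theta\tau).$$
Choose $j$ so that $L=\eta^2N\varepsilon$ lies in $[L_*,2^dL_*)$. Then $\eta^2N\sim\omega\tau$, so (3.2) applies.

Take a wavelet $\Psi^*=\Psi_{j,k,1}$ supported in $\{x_1\in[\frac58,\frac78]\}$, and set
$$f=\frac1{2\tau}+\Big(1-\frac1{2\tau}\Big)f_0+2^{-j(s+d/2-d/\tilde p)}\Psi^*.$$
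The last term has integral zero and supremum norm $O(2^{-j(s-d/\tilde p)})=o(1)$. Hence $f$ is a density, and $|f|_B\le|f_0|_B+1\le H$. The corresponding $g$ equals $\varepsilon\ge1/(2n)$ on $\{x_1\in[0,\frac12]\}$.

If $j'\le j$, then $\hat f_{j',w}$ is orthogonal to $\Psi^*$. So is $f_0$, which is constant on the support of $\Psi^*$. With $p'$ conjugate to $p$, this gives
$$\|\hat f_{j',w}-f\|_p\ge\frac{|\langle f,\Psi^*\rangle|}{\|\Psi^*\|_{p'}}\gtrsim2^{-js'}\sim\rho.$$

For $j'>j$ we apply Lemma 3.2. Our choice of $L$ gives $e^{-C_1L}\gtrsim(e+\theta\tau)^{-\lambda}$. By (3.1)–(3.3),
$$\frac{\operatorname{Var}\Gamma}{(\mathrm E\Gamma)^2}\lesssim2^{-jd}n^{2\lambda}\lesssim n^{-2\lambda}.$$
Thus $\Gamma\ge\mathrm E\Gamma/2$ with probability at least $1/2$. On this event, for all $j'>j$ and $w\in\mathcal W_r$,
$$\|\hat g_{j',w}-g\|_p^p\gtrsim\Big(\frac\eta\tau\Big)^p\frac{(1+\theta\tau)^p}{(e+\theta\tau)^\lambda}\gtrsim\Big(\frac\eta\tau\Big)^p\ge\rho^p,$$
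since $\lambda<1\le p$. ∎

For the upper bound we work in one dyadic cube at a time. We find fractional weights, round them, and correct the rounding error by a random subset sum. This plan resembles the analysis of random integer programs by Dyer and Frieze [14].

**Bousquet's inequality** [15, Theorem 12.5]: *Let $Y_1,\dots,Y_n$ be i.i.d., and let $\mathcal H$ be a countable class of functions with $\mathrm Eh(Y_1)=0$, $h\le a$ and $n\mathrm Eh(Y_1)^2\le1$. Then $\Xi=\sup_{h\in\mathcal H}\sum_ih(Y_i)$ satisfies, for $x>0$,*
$$\mathbf P(\Xi\ge\mathrm E\Xi+x)\le\exp\Big\{-\frac{x^2}{2+4a\,\mathrm E\Xi+2ax/3}\Big\}.$$

**Lemma 3.3.** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors in a Euclidean space of dimension $D$, with $|Y_1|\le b$. There is a random variable $\Xi\ge0$ with $\mathbf P(\Xi>x)\le C_De^{-c_Dx^2}$ such that, almost surely, for all unit vectors $u$ and all $\delta\in(0,\frac12]$,*
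$$\sum_i(u\cdot Y_i)_+-(1-\delta)\,n\,u\cdot\mathrm EY_1\ge\frac\delta2\,n\mathrm E|u\cdot Y_1|-\frac{b\,\Xi^2}{2\delta}.\tag{3.6}$$

*Proof.* The products $u\cdot Y_i$ depend only on the projection of $u$ onto the span of the support of $Y_1$. On that span, $\Sigma=n\mathrm E[Y_1Y_1^{\mathsf T}]$ is invertible. Define there
$$\Xi=\sup_{u^{\mathsf T}\Sigma u\le1}\sum_i\big\{\mathrm E(u\cdot Y_1)_+-(u\cdot Y_i)_+\big\}.$$
By continuity, a countable set of $u$ suffices. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$\mathrm E\Xi\le2\,\mathrm E\Big|\Sigma^{-1/2}\sum_i\epsilon_iY_i\Big|\le2\sqrt D.$$
Each summand is centered, has variance at most $1/n$, and is at most $n^{-1/2}$. In particular $\Xi\le\sqrt n$, so only $x\le\sqrt n$ matters. Bousquet's inequality with $a=n^{-1/2}$ now gives the tail bound.

For a unit vector $u$, put $\mu=n\mathrm E|u\cdot Y_1|$. Then $n\mathrm E(u\cdot Y_1)^2\le b\mu$, and homogeneity yields
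$$\sum_i(u\cdot Y_i)_+\ge n\mathrm E(u\cdot Y_1)_+-\Xi\sqrt{b\mu}.$$
It remains to use $y_+-(1-\delta)y\ge\delta|y|$ and $\Xi\sqrt{b\mu}\le\delta\mu/2+b\Xi^2/(2\delta)$. ∎

For $x\in[0,1]^d$, let
$$v(x)=\big(\Phi(x+l)\big)_{l\in\{0,\dots,A-1\}^d}.$$
Let $V$ be the span of these vectors, $D=\dim V$ and $b=\max|v|$. Write $\sigma(a)$ for the sum of the coordinates of $a$, so that $\sigma(v(x))=1$. The space $V^\circ=\{a\in V:\sigma(a)=0\}$ is spanned by the differences $v(x)-v(y)$. Its dimension $D_0=D-1$ is positive, since a continuous, compactly supported $\Phi\ne0$ cannot be piecewise constant. By continuity and compactness,
$$\kappa:=\min_{u\in V,\,|u|=1}\int_{[0,1]^d}|u\cdot v(x)|\,dx>0.$$

The next proof adapts the volume growth argument of Lueker [16].

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_M$ be independent and uniform on $[0,1]^d$. With probability at least $1-Ce^{-cM}$, there is $z\in V$ with $\sigma(z)\in\mathbb Z$ and $|z|\le bM$ such that*
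$$\min_{S\subset\{1,\dots,M\}}\Big|z+a-\sum_{i\in S}v(\xi_i)\Big|\le Ce^{-cM}\qquad\text{for all }a\in V^\circ\text{ with }|a|\le Db.$$

*Proof.* The partial derivatives of $v$ at interior points lie in $V^\circ$. They span it, because a linear form that annihilates them is constant on the range of $v$. We can therefore choose interior points $x_1,\dots,x_{D_0}$ such that the $C^1$ map
$$G(y,y')=\sum_{i=1}^{D_0}\big(v(y_i)-v(y_i')\big)\in V^\circ$$
has a surjective derivative at $y=y'=(x_1,\dots,x_{D_0})$. It vanishes at this point.

Complete $G$ by linear coordinates to a local diffeomorphism and change variables. This gives a ball $\mathcal B\subset V^\circ$ with center $0$ and radius $\beta>0$, and a constant $\pi\in(0,1]$, such that for independent uniform arguments
$$\mathbf P(G\in F)\ge\pi|F|/|\mathcal B|\qquad\text{for all Borel sets }F\subset2\mathcal B.\tag{3.7}$$

Let $G_1,\dots,G_\ell$ be independent copies of $G$, and put $\epsilon=e^{-\pi\ell/(8D_0)}$. Define
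$$F_0=\epsilon\mathcal B,\qquad F_i=\mathcal B\cap\big(F_{i-1}\cup(F_{i-1}+G_i)\big),\qquad a_i=|F_i|/|\mathcal B|.$$
Each point of $F_\ell$ is within $\epsilon\beta$ of a subset sum of the $G_i$, and $a_{i-1}\le a_i\le2a_{i-1}$. Apply (3.7) to $x-F_{i-1}$ and integrate over $x\in\mathcal B\setminus F_{i-1}$. This gives
$$\mathrm E[a_i-a_{i-1}\mid G_1,\dots,G_{i-1}]\ge\pi a_{i-1}(1-a_{i-1}).$$
Since $a_{i-1}^{-1}-a_i^{-1}\ge(a_i-a_{i-1})/(2a_{i-1}^2)$, it follows that
$$\mathrm E[a_i^{-1}-1]\le(1-\pi/2)\,\mathrm E[a_{i-1}^{-1}-1].$$
As $a_0=\epsilon^{D_0}$, Markov's inequality yields
$$\mathbf P(1-a_\ell\ge\epsilon^{D_0})\le\epsilon^{-2D_0}e^{-\pi\ell/2}=e^{-\pi\ell/4}.$$
Outside this event, for every $x\in\mathcal B$, the ball $(1-\epsilon)x+\epsilon\mathcal B\subset\mathcal B$ meets $F_\ell$. Hence every $x\in\mathcal B$ is within $3\epsilon\beta$ of a subset sum of the $G_i$.

Now put $J=\lceil Db/\beta\rceil$ and $\ell=\lfloor M/(2D_0J)\rfloor$. From disjoint groups of the $\xi_i$, form $J$ batches of $\ell$ copies of $G$. With probability at least $1-Je^{-\pi\ell/4}$, all batches have the property just proved. For $a\in V^\circ$ with $|a|\le Db$, approximate $a/J\in\mathcal B$ in each batch. Then $a$ is within $3J\epsilon\beta$ of a sum of distinct copies of $G$.

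Let $z$ be the sum of $v(\xi_i)$ over all points used as primed arguments. Then $\sigma(z)\in\mathbb Z$ and $|z|\le bM$. Adding a copy of $G$ to $z$ exchanges its primed points for its unprimed points. So $z$ plus any sum of distinct copies is a subset sum of the $v(\xi_i)$. ∎

For a cube $Q=2^{-j}(k+[0,1)^d)$ and $x\in\overline Q$, write $v_Q(x)=v(2^jx-k)$.

**Lemma 3.5.** *Let $Y_i=v_Q(X_i)$ if $X_i\in Q$, and $Y_i=0$ otherwise. Let $\delta\in(0,\frac12]$. Suppose that a nonrandom $t\in V$ satisfies $\sigma(t)\in\mathbb Z$ and $|t-(1-\delta)n\mathrm EY_1|\le2b$. Then $\Delta=\min_S|t-\sum_{i\in S}Y_i|$ satisfies*
$$\mathrm E\Delta^{2p}\lesssim\delta^{-2p}e^{-c\theta\delta^2N}.$$

*Proof.* We first recall a rounding argument of Beck–Fiala type [17]. Suppose that $y=\sum_iw_iY_i$ with all $w_i\in[0,1]$, and omit the indices with $Y_i=0$. A vertex of the polytope of such representations has at most $D$ fractional coordinates. Rounding them gives a subset sum within $Db$ of $y$. If $\sigma(y)\in\mathbb Z$, the fractional coordinates add up to an integer. Rounding exactly that many upwards puts the error in $V^\circ$.

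Put $t_0=(1-\delta)n\mathrm EY_1$. The convex set $\sum_i[0,1]Y_i$ has support function $u\mapsto\sum_i(u\cdot Y_i)_+$. By (3.6), its distance from $t_0$ is at most $b\Xi^2/(2\delta)$. Therefore
$$\Delta\le\frac{b\,\Xi^2}{2\delta}+(D+2)b,\qquad\mathrm E\Delta^{4p}\lesssim\delta^{-4p}.\tag{3.8}$$
This proves the lemma when $L:=\theta\delta^2N$ is bounded. By (3.8) and the Cauchy–Schwarz inequality, it remains to show for large $L$ that
$$\mathbf P(\Delta>Ce^{-cL})\le Ce^{-cL}.\tag{3.9}$$

Realize (1.1) with hidden labels, so that each observation comes from the uniform component with probability $\theta$. This does not change the law of $\Delta$. Among the first $n_1=\lfloor\delta n/2\rfloor$ observations, the number of uniform ones in $Q$ is binomial with mean at least $\theta\delta N/4\ge L/2$.

Put $M=\lfloor c_2L\rfloor$, where $c_2=\min\{1/4,\kappa/(16b)\}$. By Chernoff's bound, there are at least $M$ such observations with probability at least $1-e^{-L/16}$. Conditionally on which indices these are, the first $M$ of them are independent and uniform on $Q$. Lemma 3.4 then supplies a vector $z$ with $|z|\le\kappa L/16$, outside an event of probability $Ce^{-cL}$.

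For the other $n_2=n-n_1$ observations, define $\delta'$ by $(1-\delta')n_2=(1-\delta)n$. Then $\delta/2\le\delta'\le\delta$. Since $g\ge\theta$, every unit $u\in V$ satisfies $n_2\mathrm E|u\cdot Y_1|\ge\kappa\theta N/2$. Lemma 3.3, applied to these observations with $\delta'$, gives
$$\sum_{i>n_1}(u\cdot Y_i)_+-u\cdot t_0\ge\frac1\delta\Big(\frac{\kappa L}8-b\,\Xi^2\Big).$$
With probability at least $1-Ce^{-cL}$ we have $b\Xi^2\le\kappa L/16$, and the right side is then at least $\kappa L/8$. In that case $\sum_{i>n_1}[0,1]Y_i$ contains the ball of $V$ with center $t_0$ and radius $\kappa L/8$. For large $L$, this ball contains $t-z$.

As $\sigma(t-z)\in\mathbb Z$, rounding gives $S_2\subset\{n_1+1,\dots,n\}$ with
$$a:=t-z-\sum_{i\in S_2}Y_i\in V^\circ,\qquad|a|\le Db.$$
By Lemma 3.4, some $S_1\subset\{1,\dots,n_1\}$ satisfies $|z+a-\sum_{i\in S_1}Y_i|\le Ce^{-cL}$. The set $S_1\cup S_2$ proves (3.9). ∎

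The targets in Lemma 3.5 must have integer mass, while the expected count in a cube need not be an integer. We remove this obstruction by passing fractional mass through the boundaries between cubes.

**Lemma 3.6.** *If $f\in\mathcal F$, $2\le r<n$ and $\eta^2N\ge1$, then*
$$\mathrm E\min_{|S|\ge n-r}\|\hat g_{j,S}-P_jg\|_p^p\lesssim(\eta N)^{-p}e^{-c\theta\eta^2N}.$$

*Proof.* Put $n'=n-\lfloor r/2\rfloor$ and $\delta=1-n'/n\in[\eta/3,\eta/2]$. For the cube $Q$ with index $k$ and for $a\in V$, define $T_Qa=2^{-jd/2}\sum_la_l\Phi_{j,k-l}$, with indices modulo $2^j$. Since $\Phi$ is continuous,
$$K_j(\cdot,x)=2^{jd}\,T_Qv_Q(x)\qquad\text{for all }x\text{ in the closed cube }\overline Q.\tag{3.10}$$
Lemma 1.1 gives
$$\Big\|\sum_QT_Qa_Q\Big\|_{2p}^{2p}\lesssim2^{-jd}\sum_Q|a_Q|^{2p}.\tag{3.11}$$

List the cubes as $Q_1,\dots,Q_{2^{jd}}$ so that consecutive ones share a face, and choose $y_h\in\overline Q_h\cap\overline Q_{h+1}$. Let $e_h$ be the fractional part of $n'\int_{Q_1\cup\dots\cup Q_h}g$. Then $e_0=e_{2^{jd}}=0$. Omitting the two end terms with coefficient zero, define
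$$t_h=n'\int_{Q_h}v_{Q_h}\,g+e_{h-1}v_{Q_h}(y_{h-1})-e_hv_{Q_h}(y_h).$$
The number $\sigma(t_h)$ is a difference of two integer parts, so $t_h$ meets the conditions of Lemma 3.5. By (3.10), the boundary terms cancel in pairs, and
$$2^{jd}\sum_hT_{Q_h}t_h=n'P_jg.$$

In each cube, take a minimizing set from Lemma 3.5 that contains only indices of observations in that cube. Let $S$ be the union of these sets, and put
$$W=\frac1{n'}\sum_{i\in S}K_j(\cdot,X_i)-P_jg.$$
By (3.10), (3.11) and Lemma 3.5, for a suitable $c>0$,
$$\mathrm E\|W\|_{2p}^{2p}\lesssim\nu^2,\qquad\nu:=(\eta N)^{-p}e^{-c\theta\eta^2N}.\tag{3.12}$$

Note that $\int W=|S|/n'-1$. On the event $\Omega=\{\|W\|_1\le\eta/2\}$, we therefore have $|S|\ge n-r$ and $|S|\ge n'/2$. On this event,
$$\hat g_{j,S}-P_jg=\frac{n'}{|S|}\Big(W-P_jg\int W\Big)$$
has $L^p$ norm at most $C\|W\|_p$. By (3.12), the contribution of $\Omega$ is at most $C\nu$.

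On $\Omega^c$ we keep the whole sample $S_0=\{1,\dots,n\}$. For bounded $g$ and $N>1$, Rosenthal's inequality and Lemma 1.1 give the usual bound (see [1, Lemma 3.2 and (3.7)])
$$\mathrm E\|\hat g_{j,S_0}-P_jg\|_{2p}^{2p}\lesssim N^{-p}.\tag{3.13}$$
Also $\mathbf P(\Omega^c)\lesssim\eta^{-2p}\nu^2$ by (3.12). By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is at most $C(\eta^2N)^{-p/2}\nu\le C\nu$. ∎

**Proof of Theorem 1.2.** For $r<r_0$, keep the whole sample and take $2^j\sim n^{1/(2s'+d)}$. Then (1.6) follows from (3.13) and Lemma 1.1.

For $r\ge r_0$, fix a large constant $\lambda\ge2$ and choose $j$ with
$$\lambda\omega\tau\le\eta^2N<2^d\lambda\omega\tau.$$
By (3.1), $\eta^2N\ge1$, so $2^{jd}\le n$. By (3.2) and Lemma 1.1, $j\ge0$ and $\|P_jg-g\|_p\lesssim\rho$. Lemma 3.6 bounds the stochastic term by a constant times
$$\Big(\frac\eta{\omega\tau}\Big)^pe^{-c\lambda\omega\theta\tau}=\rho^p\,\omega^{-p(1+s'/d)}e^{-c\lambda\omega\theta\tau}.$$
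If $\theta\tau\le1$, then $\omega\ge1/2$ and this is at most $C\rho^p$. If $\theta\tau>1$, then
$$e^{-c\lambda\omega\theta\tau}\le(e+\theta\tau)^{-c\lambda/2}\le\omega^{c\lambda/2},$$
and the same bound holds once $c\lambda/2\ge p(1+s'/d)$. This proves (1.6).

For each $(j,S)\in\mathcal I_r$, definition (1.5) and the triangle inequality give
$$\|\check f_n-f\|_p\le\|\hat f_{j,S}-f\|_p+2\|\bar f_n-f\|_p.$$
Hence (1.7) follows from (1.6). Taking the infimum over pilots gives the upper bound in (1.8). Finally, $R_{n,r}(\theta)\ge R_n(\theta)$ by definition, and $R_{n,r}(\theta)\gtrsim\rho^p$ by Theorem 1.1. ∎

## 4. Conclusions

Under the assumptions of Section 1, the best risk of the linear wavelet estimator after at most $r$ deletions has the order of the unrestricted minimax risk plus $\rho_n(r,\theta)^p$. The rate does not improve while $r\lesssim n^{(s'+d)/(2s'+d)}$. With a fixed positive mixing proportion, $o(n)$ deletions close the whole gap between the two bounds of [1]. Without the uniform component, part of the gap can remain for every choice of weights.

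The upper bound uses the continuous differentiability of the scaling function, so it does not cover the Haar basis. The minimization (1.5) is combinatorial, and we make no claim about its computational cost.

## References

1. J. Kou, X. Chen, Wavelet estimations of a density function in two-class mixture model, *AIMS Math.*, **9** (2024), 20588–20611.
2. D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, *Ann. Statist.*, **24** (1996), 508–539.
3. S. Robin, A. Bar-Hen, J. J. Daudin, L. Pierre, A semi-parametric approach for mixture models: application to local false discovery rate estimation, *Comput. Statist. Data Anal.*, **51** (2007), 5483–5493.
4. G. Chagny, A. Channarond, V. H. Hoang, A. Roche, Adaptive nonparametric estimation of a component density in a two-class mixture model, *J. Statist. Plann. Inference*, **216** (2022), 51–69.
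5. H. Doosti, P. Hall, Making a non-parametric density estimator more attractive, and more accurate, by data perturbation, *J. R. Stat. Soc. Ser. B*, **78** (2016), 445–462.
6. R. A. Vandermeulen, C. D. Scott, Robust kernel density estimation by scaling and projection in Hilbert space, 2014, arXiv:1411.4378.
7. P. Turner, J. Liu, P. Rigollet, A statistical perspective on coreset density estimation, 2020, arXiv:2011.04907.
8. E. del Barrio, C. Matrán, Rates of convergence for partial mass problems, *Probab. Theory Related Fields*, **155** (2013), 521–542.
9. R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas, The power of online thinning in reducing discrepancy, *Probab. Theory Related Fields*, **174** (2019), 103–131.
10. S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, 2021, arXiv:2101.04250.
11. S. Hayakawa, Convex-geometric error bounds for positive-weight kernel quadrature, 2026, arXiv:2605.05705.
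12. W. Härdle, G. Kerkyacharian, D. Picard, A. Tsybakov, *Wavelets, approximation and statistical applications*, New York: Springer, 1998.
13. G. G. Walter, X. Shen, Continuous non-negative wavelets and their use in density estimation, *Comm. Statist. Theory Methods*, **28** (1999), 1–17.
14. M. E. Dyer, A. M. Frieze, Probabilistic analysis of the multidimensional knapsack problem, *Math. Oper. Res.*, **14** (1989), 162–176.
15. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press, 2013.
16. G. S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Structures Algorithms*, **12** (1998), 51–62.
17. J. Beck, T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.*, **3** (1981), 1–8.
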